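# The Optimal Convergence Rate of High-Confidence Set-Membership Estimation with Convex Noise Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-membership estimation retains all parameters whose residuals lie in a prescribed noise set. We determine how fast the resulting uncertainty set can shrink under i.i.d. noise with a known law. The noise set may be any closed convex set of sequences that is fixed before the experiment and fails with polynomially small probability. The answer is an exponent that involves a single noise sample. It bounds the sample complexity from below for every noise law. For every density of bounded variation, the bound is attained by additive convex constraints, also for nonlinear systems in closed loop. The losses are a factor two in the radius, the number of parameters and a logarithm in the sample size, and a polynomial change of the failure probability. We evaluate the exponent for symmetric densities of bounded variation that are comparable to a log-concave density, under small-ball excitation with a bounded random input. The optimal radius is of order $(\log N/N)^{1/4}$ for densities comparable to a Gaussian or Laplace density. Up to logarithms, it is $N^{-1/\min\{\alpha,4\}}$ for densities that vanish to order $\alpha-1$ at the boundary of a convex body.

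## I. Introduction

Set-membership estimation (SME) turns a description of the noise into a description of the parameter uncertainty. The true parameter is retained whenever the noise lies in the chosen set, however the regressors were generated. If the noise set is convex, so is the parameter set. Pointwise bounds, energy bounds and the usual quadratic matrix inequalities of data-driven control [1] are all convex.

Known convergence rates concern particular noise sets. For bounded noise and pointwise constraints, the rate depends on the probability mass near the boundary. This was shown for regression in [2], [3] and for dynamical systems in [4], [5]. With enough mass near the boundary, the radius is of order $1/N$, which is minimax optimal for noise with a bounded density on a box [6].

For unbounded sub-Gaussian noise, Brändle, Chatzikiriakos, Iannelli and Allgöwer [7] bound the sample covariance and obtain a radius of order $N^{-1/4}$. They ask whether a better noise set gives a better rate. Lower bounds for point estimation cannot decide this, since least squares already converges at rate $N^{-1/2}$. The question is therefore what the best noise set can achieve for a given noise law. The difficulty is that a noise set may couple all $N$ samples in an arbitrary way.

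*Contribution.* We answer this question for convex noise sets at high confidence.

- For any two laws on $\mathbb R^n$, we reduce tests with a convex acceptance region and a small failure probability to tests of the form $\sum_t f(w_t)\le\text{const}$ with $f$ convex (Proposition 1).
- This yields a lower bound for convex SME under every noise law. We match it, up to the losses listed in the abstract, for every density of bounded variation (Theorem 2).
- For symmetric noise and small-ball excitation, the exponent reduces to a modulus of the noise law alone (Theorem 3). For densities comparable to a log-concave one, this modulus is an explicit fourth moment, up to logarithms (Theorem 4). Corollary 5 lists the resulting rates.
- For Gaussian noise and a bounded random input, a short separate argument shows that the rate of [7] cannot be improved by nonconvex sets either, even at fixed confidence (Proposition 2).

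The lower bounds concern noise sets that do not depend on the realized regressors. They do not apply to correlation methods such as [8].

Near-optimality of additive tests for convex *families of hypotheses* is classical; see [9] and the work of Le Cam and Birgé. Here the *acceptance region* must be convex, which generally excludes the likelihood ratio test. Our duality step is an entropic form of Strassen's characterization of the convex order [10]. One-dimensional couplings were also used in [11] to study convex combinations in Gaussian space. The exponent $1/4$ is familiar from honest confidence balls [12] and from the Gaussian perimeter of convex sets [13].

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathrm{KL}$ for relative entropy. The vector $w$ always has the noise law $P$, and $\mathbb E[Y;G]:=\mathbb E[Y\mathbf 1\{w\in G\}]$. The class of lower semicontinuous convex functions $\mathbb R^n\to(-\infty,\infty]$ is denoted by $\mathcal C$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

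## II. Problem Setting

As in [7], consider

$$x_{t+1}=\theta_*z_t+w_t,\qquad z_t=\phi(x_t,u_t),\qquad t=0,\dots,N-1,\tag{1}$$

with a known lifting $\phi$ and an unknown $\theta_*\in\mathbb R^{n\times n_z}$. Let $q:=nn_z$ be the number of parameters.

**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that $z_t$ and $w_t$ are $\mathcal F_{t+1}$-measurable, and $w_t$ has the known law $P$ and is independent of $(\mathcal F_t,z_t)$.

Stacking the samples as columns gives $X_N=\theta_*Z_N+W_N$. A *noise set* is a deterministic set $\mathcal W\subseteq\mathbb R^{n\times N}$. It defines

$$\Theta(\mathcal W):=\{\theta\mid X_N-\theta Z_N\in\mathcal W\},$$

so that

$$\theta_*-\Delta\in\Theta(\mathcal W)\iff W_N+\Delta Z_N\in\mathcal W.\tag{2}$$

Let $\mathbb B(r):=\{\theta\mid\|\theta-\theta_*\|<r\}$. The goal is to ensure $\theta_*\in\Theta(\mathcal W)\subseteq\mathbb B(r)$ with high probability.

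We describe excitation by a nonempty, convex, weakly closed set $\mathcal M$ of laws on the ball $\{|z|\le b\}$. With $\mu_t$ the conditional law of $z_t$ given $\mathcal F_t$, the *excitation event* is

$$\mathcal E:=\Big\{\tfrac1N\textstyle\sum_t\mu_t\in\mathcal M\Big\}.$$

For i.i.d. regressors with law in $\mathcal M$ and the natural filtration, $\mathcal E$ always holds. If $z_t$ is included in $\mathcal F_t$, then $\mathcal E$ is a condition on the empirical law of the regressors, as in classical persistency of excitation. Our main example is the small-ball class

$$\mathcal M(b,s,p):=\{\mu\mid \mu(|z|\le b)=1,\ \ \mu(|a^\top z|\ge s)\ge p\ \text{ for all }|a|=1\}.$$

The following quantity will determine the optimal rate. It does not depend on $N$.

**Definition 1.** For $\tau,r>0$, the *exponent* $\beta_\tau(r)$ is the supremum of all $\beta\ge0$ with the following property. There is a Borel set $G$ with $P(G)\ge1-\tau$, and for every $\Delta$ with $\|\Delta\|=r$ there is an $f_\Delta\in\mathcal C$, such that

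$$\mathbb E\big[e^{f_\Delta(w)};G\big]\le1,\qquad \mathbb E\,e^{-f_\Delta(w+\Delta z)}\le e^{-\beta}\tag{3}$$

whenever $z$ is independent of $w$ and has a law in $\mathcal M$.

## III. Optimal Set-Membership Estimation

We first reduce arbitrary convex noise sets to additive ones. We then derive the optimal convergence speed and simplify it for symmetric noise.

### A. Reduction to additive constraints

We use the following inequality.

**Theorem 1 (Feige [14]).** Let $Y_1,\dots,Y_k$ be independent nonnegative random variables with mean one. Then $\mathbb P[\sum_iY_i<k+1]\ge1/13$.

The next result makes no assumption on the laws involved.

**Proposition 1.** Let $\delta>0$, $0<\epsilon<1/40$ and $\tau:=2(n+1)N\delta/\epsilon<1$. Let $\mathcal W$ be closed and convex with $P^N(\mathcal W)\ge1-\delta$. Then there is a compact set $G$ with $P(G)\ge1-\tau$ and the following property. For every nonempty, convex, weakly compact family $\mathcal Q$ of laws on $\mathbb R^n$ with $Q^N(\mathcal W)\le\epsilon$ for all $Q\in\mathcal Q$, there is an $f\in\mathcal C$ with

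$$\mathbb E[e^{f(w)};G]\le1,\qquad \sup_{Q\in\mathcal Q}\int e^{-f}dQ\le(40\epsilon)^{1/(14N)}.$$

*Proof.* **Step 1: choice of $G$.** For $\xi\in\mathbb R^{n\times N}$, let $\xi^{t\to y}$ denote $\xi$ with column $t$ replaced by $y$. Define

$$\psi(y):=\tfrac1N\textstyle\sum_tP^N\{\xi\mid\xi^{t\to y}\notin\mathcal W\}.$$

Then $\mathbb E\psi(w)\le\delta$. By Markov's inequality and inner regularity, there is a compact $G$ with $P(G)\ge1-\tau$ on which $\psi\le2\delta/\tau$.

**Step 2: random simplices.** Let $\Sigma$ be the compact set of tuples $\sigma=(y^0,\dots,y^n,\lambda^0,\dots,\lambda^n)$ with $y^j\in G$, $\lambda^j\ge0$ and $\sum_j\lambda^j=1$. Write $\bar y:=\sum_j\lambda^jy^j$.

Given a law $\pi$ on $\Sigma$, draw $\sigma\sim\pi$ and then set $\xi=y^j$ with probability $\lambda^j$. Let $R$, $P_\pi$ and $Q_\pi$ be the laws of $(\sigma,\xi)$, $\xi$ and $\bar y$, respectively. We claim that, for all $\pi$ and all $Q\in\mathcal Q$,

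$$\mathrm{KL}(P_\pi\|P)+\mathrm{KL}(Q_\pi\|Q)\ge\frac1{14N}\log\frac1{14e\epsilon}.\tag{4}$$

For $N$ pairs $(\sigma_t,\xi_t)$, with $\xi$ now denoting the matrix with columns $\xi_t$, consider the event

$$\mathcal A:=\{\xi^{t\to y_t^j}\notin\mathcal W\text{ for some }t,j\}.$$

Let $R_0$ be the law obtained by drawing a vector from $P$ and then drawing $\sigma\in\Sigma$ from a fixed version of its conditional law under $R$. Then $\mathrm{KL}(R\|R_0)=\mathrm{KL}(P_\pi\|P)$. Under $R_0^N$, the $\sigma_t$ are identically distributed, and $\sigma_t$ is independent of $(\xi_i)_{i\ne t}\sim P^{N-1}$. All vertices lie in $G$, so a union bound gives

$$R_0^N(\mathcal A)\le N\textstyle\sum_j\mathbb E_{R_0}\psi(y^j)\le2(n+1)N\delta/\tau=\epsilon.$$

Next, work under $R^N$ and condition on simplices with $(\bar y_t)_t\notin\mathcal W$. By separation, there are vectors $a_t$ such that

$$\textstyle\sum_ta_t^\top(\zeta_t-\bar y_t)<0\qquad\text{for all }\zeta\in\mathcal W.\tag{5}$$

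Let $\kappa:=\max_{t,j}a_t^\top(y_t^j-\bar y_t)\ge0$ be attained at $(t_0,j_0)$. The variables $T_t:=a_t^\top(\xi_t-\bar y_t)$ are conditionally independent, centered and at most $\kappa$. Hence

$$\mathbb P\big[\textstyle\sum_{t\ne t_0}T_t\ge-\kappa\big]\ge1/13.$$

For $\kappa>0$, this is Theorem 1 applied to $1-T_t/\kappa$. For $\kappa=0$, all $T_t$ vanish almost surely. On this event, replacing column $t_0$ by $y_{t_0}^{j_0}$ violates (5), so $\mathcal A$ occurs. Therefore

$$R^N(\mathcal A)\ge\big(1-Q_\pi^N(\mathcal W)\big)/13.$$

It follows that $R^N(\mathcal A)\ge1/14$ or $Q_\pi^N(\mathcal W)\ge1/14$, whereas $R_0^N(\mathcal A)\le\epsilon$ and $Q^N(\mathcal W)\le\epsilon$. If an event has probability $a\ge1/14$ under one law and at most $\epsilon$ under another, data processing bounds their relative entropy from below by

$$a\log(a/\epsilon)-a\ge\tfrac1{14}\log\tfrac1{14e\epsilon}.$$

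Since relative entropy is additive over products, (4) follows.

**Step 3: duality.** For continuous $g$ on $G$ and bounded continuous $h$ on $\mathbb R^n$, set

$$\Phi:=\int g\,dP_\pi-\log\mathbb E[e^{g(w)};G]-\int h\,dQ_\pi-\log\int e^{-h}dQ.$$

By the Donsker–Varadhan formula, $\sup_{g,h}\Phi$ is the left side of (4). The function $\Phi$ is continuous and convex in $(\pi,Q)$, which ranges over a compact convex set. It is continuous and concave in $(g,h)$. Sion's minimax theorem [15] therefore allows us to exchange the minimum and the supremum. Since $14e<40$, there are $g,h$ with

$$\min_{\pi,Q}\Phi\ge\frac1{14N}\log\frac1{40\epsilon}.$$

Define $f(y):=\min\{\sum_j\lambda^jg(y^j)\mid\sigma\in\Sigma,\ \bar y=y\}$, with $f=\infty$ outside the convex hull of $G$. This is the convex envelope of $g$ by Carathéodory's theorem [16, Cor. 17.1.5]. It is lower semicontinuous by compactness, and $f\le g$ on $G$. Moreover,

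$$\min_\pi\Big(\int g\,dP_\pi-\int h\,dQ_\pi\Big)=\min(f-h)=:m_0,$$

so $e^{-f}\le e^{-h-m_0}$. Consequently,

$$\min_{\pi,Q}\Phi\le-\log\mathbb E[e^{f(w)};G]-\log\sup_{Q\in\mathcal Q}\int e^{-f}dQ.$$

Adding a constant to $f$ normalizes the first expectation to one and completes the proof. ∎

### B. Convergence speed

To exclude all distant parameters at once, we need mild regularity.

**Assumption 2.** For some $L>0$ and all $d\in\mathbb R^n$, the total variation distance between the laws of $w+d$ and $w$ is at most $L|d|$.

This holds for every density of bounded variation, including uniform laws on convex bodies and all other log-concave densities. The constant $L$ will enter only through a logarithm.

**Theorem 2.** Let $r>0$.

**a)** Let $P$ be arbitrary, and let $\delta,\epsilon,\tau$ be as in Proposition 1. Let $\mathcal W$ be closed and convex with $P^N(\mathcal W)\ge1-\delta$. Suppose that $\mathbb P[\Theta(\mathcal W)\subseteq\mathbb B(r)]\ge1-\epsilon$ whenever the regressors are i.i.d. with a law in $\mathcal M$ and independent of the noise. Then

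$$N\beta_\tau(r)\ge\tfrac1{14}\log\tfrac1{40\epsilon}.\tag{6}$$

**b)** Let Assumption 2 hold, let $\tau\in(0,1)$, and suppose that

$$N\beta_\tau(r)>4q\log\frac{1+4qrLb}{\tau}.\tag{7}$$

Then there is a closed convex $\mathcal W$, defined by finitely many additive constraints, with $P^N(\mathcal W)\ge1-2N\tau$. For every system and input policy satisfying Assumption 1, it gives

$$\mathbb P\big[\theta_*\in\Theta(\mathcal W)\subseteq\mathbb B(2r)\big]\ge\mathbb P[\mathcal E]-7qN\tau.$$

*Proof.* a) Fix $\Delta$ with $\|\Delta\|=r$. The laws of $w+\Delta z$, with $z\sim\mu\in\mathcal M$, form a convex and weakly compact family $\mathcal Q$. By (2), each member satisfies $Q^N(\mathcal W)\le\epsilon$. Proposition 1 gives (3), with a set $G$ that does not depend on $\Delta$.

b) Put $H:=(1+4qrLb)/\tau$ and $\eta:=\tau/(Lb)$. Choose a finite $\beta$ with $N\beta\ge4q\log H$, together with $G$ and functions $f_\Delta$ satisfying (3).

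The sphere $\{\|\Delta\|=r\}$ lies in the Frobenius ball of radius $\sqrt q\,r$. It therefore has a Frobenius net $\mathcal D$ of mesh $\eta/(2\sqrt q)$ and size at most $(1+4qr/\eta)^q\le H^q$. In particular, $|\mathcal D|e^{-N\beta/2}\le\tau$. Define

$$\mathcal W:=\Big\{W\ \Big|\ \textstyle\sum_tf_\Delta(w_t)\le N\beta/2\ \text{ for all }\Delta\in\mathcal D\Big\}.\tag{8}$$

*Coverage.* All noise samples lie in $G$ except with probability $N\tau$. Markov's inequality and (3) then give

$$P^N(\mathcal W^c)\le N\tau+|\mathcal D|e^{-N\beta/2}\le2N\tau.$$

*Exclusion of the net.* Fix $\Delta\in\mathcal D$. Let $Y_t:=e^{-f_\Delta(w_t+\Delta z_t)}$ and $M_t:=\mathbb E[Y_t\mid\mathcal F_t]$. For $\gamma>0$, successive conditioning shows that

$$\mathbb E\textstyle\prod_tY_t/(M_t+\gamma)\le1.$$

On $\mathcal E$, (3) gives $\frac1N\sum_tM_t\le e^{-\beta}$. The inequality of arithmetic and geometric means then gives $\prod_t(M_t+\gamma)\le(e^{-\beta}+\gamma)^N$. Letting $\gamma\to0$ yields $\mathbb E[\mathbf 1_{\mathcal E}\prod_tY_t]\le e^{-N\beta}$.

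Let $\Gamma:=\theta_*-\Theta(\mathcal W)$. The inclusion $\Delta\in\Gamma$ forces $\prod_tY_t\ge e^{-N\beta/2}$. Hence the probability that $\mathcal E$ holds and $\Gamma$ meets $\mathcal D$ is at most $|\mathcal D|e^{-N\beta/2}\le\tau$.

*From the net to the sphere.* Let $\Delta$ be one of the $2q$ matrices whose only nonzero entry is $\pm\eta$. Put $d_t:=\Delta z_t\mathbf 1\{|z_t|\le b\}$. By Assumption 2, the conditional law of $w_t+d_t$ given $\mathcal F_t$ is within $\tau$ of $P$ in total variation. Thus the law of $(w_t+d_t)_t$ is within $N\tau$ of $P^N$. On $\mathcal E$, we have $d_t=\Delta z_t$ almost surely.

Consequently, on $\mathcal E$ and outside an event of probability $2q\cdot3N\tau$, the convex set $\Gamma$ contains all $2q$ matrices. It then contains the Frobenius ball of radius $\eta/\sqrt q$ around zero. If $\Gamma$ also contained a matrix of norm at least $2r$, it would contain some $\Delta'$ with $\|\Delta'\|=2r$. By convexity, it would contain the Frobenius ball of radius $\eta/(2\sqrt q)$ around $\Delta'/2$, and hence a point of $\mathcal D$. The exceptional probabilities add up to at most $7qN\tau$. ∎

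To compare the two parts, take $\epsilon=\sqrt\delta$ and $\delta\le\min\{40^{-4},(1+4qrLb)^{-2}\}$. Suppose that some convex set achieves radius $r$ with $N$ samples in the sense of a). Then (7) holds with $224qN$ samples. An additive set therefore achieves radius $2r$, with failure probability $O(nq^2N^2\sqrt\delta)$ on the excitation event. It does so under arbitrary feedback, although the original set only had to handle i.i.d. regressors.

**Remark 1.** Part b) needs $\tau\ll1/N$. The two parts therefore match when $\delta$ is polynomially small in $N$. This includes the summable schedules $\delta=N^{-k}$, $k\ge3$, used in Section IV.

The lower bound also applies to each individual system that has a random input channel.

**Assumption 3.** For some unit vector $e_0$, the variables $\nu_t:=e_0^\top z_t$ are i.i.d., centered, bounded by one in absolute value, and independent of the noise sequence.

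Under this assumption, the residuals of $\theta_*-ve_0^\top$ are $w_t+\nu_tv$. We may thus apply Theorem 2 a) to this slice of $\Theta(\mathcal W)$, with $n_z=1$ and $\mathcal M$ consisting of the law of $\nu_t$. The resulting bound holds even if $\mathcal W$ is tailored to $\phi$ and $\theta_*$.

### C. Symmetric noise

For $f\in\mathcal C$ that is finite on a Borel set $G$, define for $x\in G$

$$D_vf(x):=\tfrac12\big(f(x+v)+f(x-v)\big)-f(x)\ge0,$$

and set

$$S(v):=\mathbb E[\min\{D_vf(w),1\};G],\qquad\Psi:=\mathbb E[\cosh f(w)-1;G].$$

Here $S(v)$ measures the response of $f$ to a perturbation $\pm v$, while $\Psi$ measures its fluctuations. The *modulus* of $P$ is

$$\omega_\tau(v):=\sup_{f,\ P(G)\ge1-\tau}\big(S(v)-\Psi\big),\qquad\omega_\tau(r):=\inf_{|v|=r}\omega_\tau(v).$$

Multiplying $f$ by $\lambda\in(0,1]$ multiplies $S$ by at least $\lambda$ and $\Psi$ by at most $\lambda^2$.

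**Theorem 3.** Let $r>0$ and $\tau\in(0,1)$.

**a)** Let $P$ be arbitrary. Suppose that $\mathcal M$ contains a law under which $\nu=e_0^\top z$ is centered and $|\nu|\le1$, for some unit vector $e_0$. Then

$$\min\{\beta_\tau(r),2\}\le8\big(\omega_\tau(r)+\tau\big).$$

**b)** Let $w$ and $-w$ have the same law, and let $\mathcal M\subseteq\mathcal M(b,s,p)$. Then

$$\beta_{2n\tau}(2nr/s)\ge\frac{p^2\,\omega_\tau(r)}{5760\,n^4}-2n\tau.$$

*Proof.* a) Let $\beta$ be admissible in Definition 1, let $|v|=r$, and take $\Delta=ve_0^\top$. After removing a null set from $G$, the function $f_\Delta$ is finite on $G$. Put

$$\gamma:=e^{-\beta/2},\qquad f:=\log\tfrac12\big(1+\gamma e^{f_\Delta}\big)\in\mathcal C.$$

By (3) and the inequality $2/(1+y)\le(1+1/y)/2$,

$$\mathbb E[e^{f(w)};G]+\mathbb Ee^{-f(w+\nu v)}\le1+\gamma.$$

For $w\in G$, convexity gives $\mathbb E_\nu f(w+\nu v)\le f(w)+D_vf(w)$. By Jensen's inequality, the left side above is thus at least $\mathbb E[e^f+e^{-f-D_vf};G]$. Since $e^{-f}\le2$,

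$$e^f+e^{-f-D_vf}\ge2\cosh f-2\min\{D_vf,1\}.$$

Therefore $S(v)-\Psi\ge(1-\gamma)/2-\tau\ge\min\{\beta,2\}/8-\tau$.

b) We may assume $2n\tau<1$ and $\omega_\tau(r)>0$. Fix $0<\omega<\omega_\tau(r)$. For each $|v|=r$, choose a pair with $S(v)-\Psi\ge\omega$ and multiply its function by $\omega/S(v)$. This gives a pair $(f_v,G_v)$ whose quantities satisfy $S_v(v)\ge\omega\ge\Psi_v$.

**Step 1: $n$ directions suffice.** Let $K_v$ be the convex hull of $\{d\mid S_v(d)<\omega/(n+1)\}$. It is symmetric and contains zero. It does not contain $v$. Otherwise $v$ would be a convex combination of $n+1$ such points $d_j$, and convexity of $d\mapsto D_df_v$ would give $S_v(v)\le\sum_jS_v(d_j)<\omega$. By the Hahn–Banach theorem, there is an $a_v$ with $a_v^\top v=1$ and $|a_v^\top d|\le1$ on $K_v$.

By compactness, there are finitely many $a_v$ such that each $d$ with $|d|=r$ has $a_v^\top d>1/2$ for one of them. These vectors span $\mathbb R^n$. Select $n$ of them with maximal absolute determinant, as in the construction of an Auerbach basis, and index them by $j$. By Cramer's rule, the others are combinations of these with coefficients in $[-1,1]$.

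Hence $|d|\ge2nr$ implies $\sum_j|a_j^\top d|>n$. For some $j$ we then have $d\notin K_j$, and so $S_j(d)\ge\omega/(n+1)$. Define

$$f(x):=\tfrac1{2n}\textstyle\sum_j\big(f_j(x)+f_j(-x)\big),\qquad G:=\bigcap_j(G_j\cap-G_j).$$

The function $f$ is even, and $P(G^c)\le2n\tau$. Convexity of $\cosh$ gives $\Psi\le\omega$. Since $D_df\ge D_df_j/(2n)$ on $G$,

$$S(d)\ge\frac{\omega}{4n^2}-\tau\qquad\text{for all }|d|\ge2nr.\tag{9}$$

**Step 2: exponential moments.** Let $h(y):=3/(2+e^y)$ and $F:=-\log h(\lambda f)\in\mathcal C$, with $0<\lambda\le1$. We have

$$\frac{h(y+y')+h(y-y')}2=\frac{3(2+e^y\cosh y')}{4+4e^y\cosh y'+e^{2y}}\le\max\{h(y),\tfrac34\}=:\bar h(y),$$

because the fraction is monotone in $\cosh y'$. If one of the two arguments is infinite, the average is also at most $3/4$. The function $\bar h$ is nonincreasing. Since $h$ is concave on $(-\infty,\log2]$, we also have $\bar h(y)\le1-y/3+y^2/9$ for all $y$.

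By symmetry, $\mathbb Ee^{-F(w+d)}=\mathbb Ee^{-F(w-d)}$. Average these two expectations. On $G$, apply the bounds above with $y=\lambda(f+\min\{D_df,1\})$. Outside $G$, use $h\le3/2$. With $\bar f:=\mathbb E[f;G]$ and $\mathbb E[f^2;G]\le2\omega$, this gives

$$\mathbb Ee^{-F(w+d)}\le1+n\tau-\tfrac\lambda3\bar f+\tfrac49\lambda^2\omega-\tfrac\lambda9S(d).$$

The inequality $e^y-1\le y+2(\cosh y-1)$ gives

$$\mathbb E[e^{F(w)};G]\le1+\tfrac\lambda3\bar f+\tfrac23\lambda^2\omega.$$

If $\|\Delta\|=2nr/s$ and $z\sim\mu\in\mathcal M$, then $|\Delta z|\ge2nr$ with probability at least $p$. Using (9) and $\log y\le y-1$, we obtain

$$\log\mathbb E[e^{F(w)};G]+\log\mathbb Ee^{-F(w+\Delta z)}\le2n\tau+\frac{\lambda\omega}9\Big(10\lambda-\frac p{4n^2}\Big).$$

Choose $\lambda=p/(80n^2)$, normalize $F$ by an additive constant, and let $\omega\uparrow\omega_\tau(r)$. ∎

The function $F$ does not depend on $\Delta$. For symmetric noise, the set (8) can thus be taken to consist of a single constraint.

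**Remark 2.** Suppose that $A^{-1}\le dP'/dP\le A$. Replacing $f$ by $f/A^2$ shows that the modulus of $P'$ satisfies $\omega'_{A\tau}\ge A^{-3}\omega_\tau$. Bounded changes of a symmetric density therefore affect the modulus only through constants. This differs from point estimation, where a single jump of the density allows a location parameter to be estimated at rate $1/N$ [17].

## IV. Analytical Evaluation

We now evaluate the modulus and derive explicit rates.

*Nearly log-concave noise:* Let $e^{-V}$ be a probability density with $V\in\mathcal C$. For $v\ne0$, define

$$\ell_v(x):=\sup\{t\ge0\mid V(x\pm tv)\le V(x)+1\},\qquad m(v):=\int\min\{1,\ell_v^{-4}\}\,e^{-V}dx.$$

The quantity $1/\ell_v$ is a finite-difference version of the score in direction $v$. The Fisher information is a second moment of the score, whereas $m(v)$ is a fourth moment.

**Theorem 4.** Suppose that the density of $P$ lies between $e^{-V}/A$ and $Ae^{-V}$. Let $\tau\in(0,1)$ and $\Lambda:=2n+2\log(A/\tau)$. Then, with constants that depend only on $A$,

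$$c\,\Lambda^{-4}\big(m(v)-\tau\big)\le\omega_\tau(v)\le C\big(m(v)+\tau\big).$$

*Proof.* Lemma 6 (Appendix) and $f^2\le2(\cosh f-1)$ give, for $\gamma\in(0,1]$ and a universal $C$,

$$S(v)\le CA^2\gamma\Psi+CA\gamma^{-1}m(v)+CA^2\tau.$$

Choosing $\gamma$ with $CA^2\gamma\le1$ proves the upper bound.

For the lower bound, let $B$ be any compact convex set with $P(B)\ge1-\tau$. The function $\rho(x):=\max\{t\ge0\mid x\pm tv\in B\}$ is concave and upper semicontinuous on $B$. Hence the barrier

$$f:=(1+\rho)^{-2}\ \text{ on }B,\qquad f:=\infty\ \text{ elsewhere},$$

belongs to $\mathcal C$. If $\rho(x)<1$, then $D_vf(x)=\infty$. Otherwise $\rho$ equals $\rho(x)-1$ at one of the points $x\pm v$ and is at most $\rho(x)+1$ at the other, so $D_vf\ge3(1+\rho)^{-4}$. In both cases $\min\{D_vf,1\}\ge f^2$, while $\cosh f-1\le\frac35f^2$. Thus

$$\omega_\tau(v)\ge\tfrac25\,\mathbb E\big[(1+\rho(w))^{-4};B\big].\tag{10}$$

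Let $x_0$ minimize $V$, put $U:=V-V(x_0)$, and take $B=\{U\le\Lambda\}$. Since $U((x+x_0)/2)\le U(x)/2$, we have $\int e^{-U/2}\le2^n\int e^{-U}$. Markov's inequality gives $\int_{B^c}e^{-V}\le2^ne^{-\Lambda/2}\le\tau/A$, so $B$ is admissible.

For $x\in B$, convexity gives $U(x\pm\rho(x)v/\Lambda)\le U(x)+1$. This means that $\rho\le\Lambda\ell_v$. Inserting this into (10) proves the lower bound. ∎

*Explicit rates:* Fix the dimensions and constants $k\ge3$ and $s,p>0$. Let $r_N^*$ be the infimum of all $r$ for which some closed convex noise set achieves

$$\mathbb P[\theta_*\in\Theta(\mathcal W)\subseteq\mathbb B(r)]\ge1-N^{-k}.$$

**Corollary 5.** Let $P$ be symmetric and let Assumptions 1–3 hold. Suppose that $\mathbb P[\mathcal E]\ge1-N^{-k}/2$ for $\mathcal M=\mathcal M(N^k,s,p)$ and all large $N$. Then the following hold as $N\to\infty$.

**a)** If the density is within constant factors of $e^{-V}$, where $V$ is convex, finite and of polynomial growth, then

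$$r_N^*\asymp(\log N/N)^{1/4}.$$

**b)** If the density is supported on a convex body $B$ and is within constant factors of $\operatorname{dist}(x,\partial B)^{\alpha-1}$ there, with $\alpha\ge1$, then

$$r_N^*\asymp(\log N/N)^{1/\min\{\alpha,4\}}\ \ (\alpha\ne4),\qquad r_N^*\asymp N^{-1/4}\ \ (\alpha=4).$$

**c)** If $n=1$ and the density is proportional to $\exp\big(-(|x|-1)_+^2/(2\sigma^2)\big)$, then $r_N^*$ equals

$$1/N+(\sigma^3/N)^{1/4}$$

up to constants and powers of $\log N$, uniformly in $\sigma\in(0,1]$.

*Proof.* Suppose that radius $r$ is achieved. Apply Theorems 2 a) and 3 a) to the input channel, with $\delta=N^{-k}$ and $\epsilon=N^{-1/2}$. Then $\tau=O(N^{-3/2})$, and Theorem 4 gives

$$m(v)\ge c\log N/N\qquad\text{for all }|v|=r.$$

Conversely, take $2n\tau=N^{-k-1}/(14q)$. If $r\le1$ and $\omega_\tau(r)\ge C\log N/N$, Theorems 3 b) and 2 b) give $r_N^*\le4nr/s$. It remains to bound $m$ from above and $\omega_\tau$ from below for small $|v|=r$.

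a) A convex function of polynomial growth has local Lipschitz constants of polynomial growth. Thus $1/\ell_v(x)\le Cr(1+|x|)^C$, and $m(v)\le Cr^4$. For the other direction, take $f(x)=\lambda r^2\sqrt{1+|x|^2}$ and $G=\mathbb R^n$. This function is strongly convex on bounded sets, and $P$ has an exponential moment. For small $\lambda$, we get $S(v)\ge c\lambda r^4$ and $\Psi\le C\lambda^2r^4$. Hence $\omega_\tau(r)\ge cr^4$.

b) The function $d(x):=\operatorname{dist}(x,\partial B)$ is concave and 1-Lipschitz on $B$. Thus $d^{\alpha-1}$ is log-concave and $\ell_v\ge cd/r$. The level sets of $d$ have bounded surface area, so

$$m(v)\le C\int_0^{\operatorname{diam}B}\min\{1,r/t\}^4\,t^{\alpha-1}dt.$$

Let $B$ contain a ball of radius $2a$. Consider the chords parallel to $v$ that meet the concentric ball of radius $a$. At distance $t\le a$ from the end of such a chord, we have $\rho\le t/r$, and concavity gives $d\ge at/\operatorname{diam}B$. By (10),

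$$\omega_\tau(v)\ge c\int_0^a(1+t/r)^{-4}\,t^{\alpha-1}dt.$$

Both integrals are of order $r^{\min\{\alpha,4\}}$, with an extra factor $\log(1/r)$ if $\alpha=4$.

c) Assumption 2 holds with $L=1$ for every $\sigma$. For $|x|\le1$, we have $r\ell_v(x)=1-|x|+\sqrt2\sigma$. For $|x|=1+\sigma y$ with $y\ge0$, we have $r\ell_v(x)=\sigma(\sqrt{y^2+2}-y)$. Integration gives $m(v)\asymp\min\{r,r^4/\sigma^3\}$, and Theorem 4 applies. ∎

The excitation hypothesis follows from the one-step martingale small-ball condition of [4], by Azuma's inequality and a net, provided that $\max_t|z_t|\le N^k$ with probability at least $1-N^{-k}/4$.

Case a) shows that no convex set improves the exponent of [7] for Gaussian, Laplace or logistic noise, or for any symmetric density of bounded variation comparable to one of these. In case b), the pointwise set $B^N$ has radius at least $cN^{-1/\alpha}$ with probability $1/2$, because $\mathbb P[d(w)<r]\le Cr^\alpha$. For $\alpha>4$, classical SME is therefore polynomially suboptimal even with a tight noise bound. Case c) is a sub-Gaussian family with unbounded support whose optimal radius interpolates between $1/N$ and $N^{-1/4}$.

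*Nonconvex sets under Gaussian noise:* The authors of [7] suggest adding a lower bound on the sample covariance, which makes the noise set nonconvex. For Gaussian noise, the standard second-moment method [18] covers this case as well.

**Proposition 2.** Let $P=\mathcal N(0,I_n)$, and let Assumptions 1 and 3 hold. Let $\mathcal W$ be any Borel set with $P^N(\mathcal W)\ge1-\delta$, where $0<\delta<1/2$. With probability at least $1-(2\delta)^{1/4}$, the set $\Theta(\mathcal W)$ contains a point whose distance from $\theta_*$ is

$$r=\Big(\frac{n/2+\log(1/\delta)}N\Big)^{1/4}.$$

*Proof.* Draw $v$ uniformly from $\{\pm r/\sqrt n\}^n$, and let $\bar Q$ be the law of $(w_t+\nu_tv)_t$. Let primes denote independent copies. By Hoeffding's lemma,

$$\int\Big(\frac{d\bar Q}{dP^N}\Big)^2dP^N=\mathbb E_{v,v'}\big(\mathbb E_{\nu,\nu'}e^{\nu\nu'v^\top v'}\big)^N\le\mathbb E\,e^{Nr^4T^2/(2n)},$$

where $T$ is a sum of $n$ independent signs divided by $\sqrt n$. Since $T^2\le n$ and $\mathbb Ee^{T^2/4}\le\sqrt2$, the right side is at most $\sqrt{2/\delta}$. The Cauchy–Schwarz inequality gives $\bar Q(\mathcal W^c)\le(2\delta)^{1/4}$, and (2) completes the proof. ∎

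## V. Conclusion

For known noise densities of bounded variation and polynomially small failure probabilities, a one-sample exponent determines the best rate of SME over all convex noise sets. Additive constraints attain it up to the stated losses. For symmetric, nearly log-concave noise, the rate is governed by a fourth moment, which accounts for both the rate $1/N$ under uniform noise and the rate $N^{-1/4}$ under Gaussian noise.

We have not optimized the dependence on the dimensions, nor addressed how to compute the functions in (8) for a general law. For non-Gaussian noise, our results do not determine the optimal rate at a fixed confidence level or over nonconvex sets.

## Appendix

**Lemma 6.** Let $P_0$ have the density $e^{-V}$ with $V\in\mathcal C$. Let $f\in\mathcal C$ be finite on a Borel set $G$, and let $\gamma\in(0,1]$. Then, with a universal constant $C$,

$$\int_G\min\{D_vf,1\}\,dP_0\le C\gamma\int_Gf^2\,dP_0+\frac C\gamma\,m(v)+CP_0(G^c).$$

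*Proof.* By Fubini's theorem, it suffices to work on a line $t\mapsto x+tv$. We regard $V$, $f$ and $\ell=\ell_v$ as functions of $t$. In the interior of $\{V<\infty\}$, we have $0<\ell<\infty$.

**Step 1: local averages.** Convexity gives $|V(t)-V(y)|\le|t-y|/\ell(y)$ for $|t-y|<\ell(y)$. If $|t-y|\le\ell(y)/4$, it follows that $V(t\pm\ell(y)/2)\le V(t)+1$, and so $\ell(t)\ge\ell(y)/2$. If $\ell(t)>\ell(y)$, we may exchange the roles of $t$ and $y$. Hence

$$|t-y|\le\ell(y)/4\ \Longrightarrow\ |V(t)-V(y)|\le\tfrac14\ \text{ and }\ \tfrac12\le\ell(t)/\ell(y)\le2.$$

Put $k:=\ell(y)/32$, $I_y:=[y-k,y+k]$ and $J_y:=[y-8k,y+8k]$. Then $|t-y|\le\ell(t)/64$ implies $t\in I_y$, and $t\in J_y$ implies $|t-y|\le\ell(t)/2$. Exchanging the order of integration gives, for every measurable $g\ge0$,

$$\int\big(\operatorname{avg}_{I_y}g\big)e^{-V(y)}dy\ge c\int ge^{-V},\qquad\int\big(\operatorname{avg}_{J_y}g\big)e^{-V(y)}dy\le C\int ge^{-V},\tag{11}$$

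where the averages refer to Lebesgue measure.

**Step 2: a local bound.** We claim that

$$\operatorname{avg}_{I_y}\big(\mathbf 1_G\min\{D_vf,1\}\big)\le\gamma\operatorname{avg}_{J_y}(\mathbf 1_Gf^2)+\frac8\gamma\min\{1,k^{-4}\}+32\operatorname{avg}_{J_y}\mathbf 1_{G^c}.\tag{12}$$

The right side is at least one if $k<1$ or if $J_y\setminus G$ has length at least $k/2$. Otherwise, every subinterval of $J_y$ of length $k$ contains a point of $G$ at which

$$f^2\le M^2:=32\operatorname{avg}_{J_y}(\mathbf 1_Gf^2).$$

We may assume $M<\infty$. Choose such points in $y+[2k,3k]$, in $y+[4k,5k]$, and in the two intervals obtained by reflection about $y$. By convexity, $f$ is finite on $[y-2k,y+2k]$, and its slopes there are at most $2M/k$ in absolute value. The integral of the second difference telescopes:

$$\int_{I_y}D_vf\,dt=\frac12\Big(\int_{y+k-1}^{y+k}-\int_{y-k-1}^{y-k}\Big)\big(f(t+1)-f(t)\big)\,dt\le\frac{2M}k.$$

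The left side of (12) is thus at most $M/k^2\le\gamma M^2/32+8/(\gamma k^4)$, which proves the claim. Integrating (12) against $e^{-V(y)}$ and applying (11) completes the proof. ∎
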